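\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[british]{babel}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\set}[1]{\{#1\}}
\newcommand{\tvt}{\mathbf{t}}
\newcommand{\tvf}{\mathbf{f}}
\newcommand{\su}{\mathit{su}}
\newcommand{\code}{\mathit{code}}
\newcommand{\light}{\mathcal{L}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\coNP}{\ensuremath{\mathsf{coNP}}}
\newcommand{\EXP}{\ensuremath{\mathsf{EXP}}}
\newcommand{\NEXP}{\ensuremath{\mathsf{NEXP}}}

\title{On the Complexity and Size of Two-Valued Realisations in\\
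Bipolar Abstract Dialectical Frameworks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how hard it is to decide whether a set of two-valued
interpretations is the model set of a bipolar abstract dialectical framework
over the same vocabulary. The problem is \NP-complete if the set is given by its
truth table, and \NEXP-complete if it is given by a formula or even by the
explicit list of its elements. Hence, unconditionally, neither realisability nor
non-realisability has certificates that can be checked in time polynomial in the
list. We also show that polynomial-size realisations exist for all realisable
lists if and only if \NEXP{} has polynomial-size formulas. If each parent may
occur with only one sign in an acceptance formula, we prove an unconditional
lower bound of $2^{n^{\Omega(1)}}$ for polynomially many models over $n$ atoms.
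\end{abstract}

\section{Introduction}

Suppose that we know exactly which models a knowledge base should have, and that
we have written them down one by one. Can we tell whether a given language is
able to express them? And if it is, how large will the knowledge base be? One
would expect both questions to be fairly harmless, since the costly step of
enumerating the models has already been taken.

For most languages in the expressiveness hierarchy of \citet{strass14}, this is
correct. Propositional logic expresses every set of two-valued interpretations,
and so do normal logic programs and abstract dialectical frameworks (ADFs) under
supported model semantics. Under stable model semantics, the latter two express
exactly the antichains. Strictly between these levels lie the \emph{bipolar} ADFs
of \citet{brewka10} under supported model semantics. These are the ADFs in which
every link is a support or an attack. They are of special interest because
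reasoning with them, given the link types, is no harder than reasoning with
Dung's argumentation frameworks \citep{strasswallner15}.

\citet{strass14} located this level without describing it. He reduced bipolar
realisability to the satisfiability of a formula of size exponential in the
vocabulary, and used a solver to show that a particular model set is not
realisable. He then asked for general criteria that could take the place of this
non-deterministic procedure, and for an analysis of the size of realisations.

We answer both questions for bipolar ADFs. As in his paper, the semantics is that
of two-valued (supported) models, statements may be their own parents, and no
statements may be added to the vocabulary.
\begin{itemize}
\item If the model set is given by its truth table, bipolar realisability is
  \NP-complete (Theorem~\ref{thm:np}). This matches Strass's upper bound.
\item If the model set is given by the list of its elements, the problem is
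  \NEXP-complete. The same holds if it is given by a formula, a logic program or
  an ADF (Theorem~\ref{thm:nexp}). So no system of obstructions that can be
  verified in time polynomial in the list accounts for all non-realisable sets
  (Corollary~\ref{cor:nocert}). This needs no unproven hypothesis.
\item All realisable lists have realisations of polynomial size if and only if
  \NEXP{} has polynomial-size formulas. The same condition is necessary and
  sufficient for bipolar ADFs to be as succinct as general ADFs on the model sets
  that both can express (Theorem~\ref{thm:succinct}).
\item If no parent may occur both positively and negatively in an acceptance
  formula, then some realisable sets of $n^{O(1)}$ models over $n$ statements
  unconditionally require size $2^{n^{\Omega(1)}}$ (Theorem~\ref{thm:monotone}).
\end{itemize}

All lower bounds come from one construction. The difficulty is that a realising
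ADF is free to choose its links and their types, and that a short list prescribes
only a vanishing fraction of the values of each acceptance condition. We arrange
the models so that there are as many small pockets of non-models as there are
statements, and so that no statement can exclude interpretations from two
pockets. Every statement is then committed to one pocket, and this fixes the link
types that matter. An exponentially large set of non-models is left that only
three statements can reach. These three can divide it among themselves exactly if
an exponentially large formula is satisfiable.

The closest earlier work is the journal version of Strass's study
\citep{strass15}. It continues the analysis of bipolar realisability, compares
ADFs with other languages in terms of succinctness, and shows that the hierarchy
collapses if linearly many atoms may be added. \citet{linsbichler16}, building on
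\citet{puehrer15}, characterise realisability by the existence of certain
functions on the set of all interpretations, and search for such functions by
propagation and guessing. We know of no earlier lower bound for our problem
beyond \coNP-hardness for formula input \citep[see][]{strass15}. ADFs are Boolean
networks, with models corresponding to fixed points and bipolarity to local
monotonicity \citep{heyninck24}. In that setting, \citet{bridoux22} proved it
\NEXP-complete to decide whether a given signed graph is the interaction graph of
a network without fixed points. Their problem also quantifies over local
functions of exponential size. There, however, the links and signs are part of
the input, whereas we have to enforce them through the models alone. Our use of
pockets is modelled on the way guards are tied down in hardness proofs for art
gallery problems \citep{lee86}.

After fixing notation, we describe the shape of the sets that a single statement
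can exclude. We then give the central construction and derive from it first the
complexity results and then the results on size. The construction is verified in
the Appendix.

\section{Background}

A \emph{vocabulary} is a finite set $A$ of statements. An interpretation is
identified with the set $M\subseteq A$ of statements it makes true, and a
\emph{model set} is any $X\subseteq 2^A$. We order the truth values by
$\tvf<\tvt$ and write $\sd$ for symmetric difference.

\subsection{Abstract Dialectical Frameworks}

Since redundant links do no harm, we take all pairs of statements to be links. An
\emph{ADF} $D$ over $A$ is then a family of acceptance conditions
$C_a:2^A\to\set{\tvt,\tvf}$, one for each $a\in A$. We say that $a$
\emph{refutes} $M$ if either $a\in M$ and $C_a(M)=\tvf$, or $a\notin M$ and
$C_a(M)=\tvt$. The \emph{(supported) models} of $D$ are the interpretations that
no statement refutes. They form the set $\su(D)$.

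A link $(b,a)$ is \emph{supporting} if $C_a(M)\le C_a(M\cup\set{b})$ for all $M$,
and \emph{attacking} if $C_a(M)\ge C_a(M\cup\set{b})$ for all $M$. An acceptance
condition $C_a$ is \emph{bipolar} if each link $(b,a)$ has at least one of these
properties, and $D$ is bipolar if all its acceptance conditions are. From now on,
a \emph{realisation} of $X\subseteq 2^A$ is a bipolar ADF $D$ over $A$ with
$\su(D)=X$, and $X$ is \emph{realisable} if it has one.

A formula or circuit is \emph{syntactically bipolar} if it is built from literals
and constants by $\land$ and $\lor$, and no statement occurs in it with both
signs. An acceptance condition is bipolar exactly if it can be written in this
way.

\subsection{Representations of model sets}
\label{sec:repr}

The vocabulary is always part of the input. A model set $X$ over $n$ statements
can be given by its \emph{truth table} of $2^n$ bits, by the \emph{list} of its
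elements, or by a knowledge base whose models it comprises.

A list can be turned into a knowledge base in polynomial time. It directly yields
a formula $\psi$ in disjunctive normal form (DNF). The negation of $\psi$ also has
a short DNF: view interpretations as bit strings, and take one term for each
minimal prefix that has no extension in $X$. The acceptance formulas
$(a\land\psi)\lor(\neg a\land\neg\psi)$ define an ADF, in general not bipolar,
with model set $X$. Writing them in DNF and reading each term as a rule body for
$a$ gives a normal logic program whose set of supported models is $X$.

\subsection{Results from complexity theory}

Hardness refers to polynomial-time many-one reductions. A \emph{succinct 3-CNF} is
a Boolean circuit that maps the binary index of a clause to its three literals,
with variables named by bit strings. We use the following results.
\begin{description}
\item[(R1)] Satisfiability of succinct 3-CNFs is \NEXP-complete
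  (\citealp{papadimitriou86}; \citealp[Chapter~20]{papadimitriou94}).
\item[(R2)] $\NP\ne\NEXP$ \citep{seiferas78}.
\item[(R3)] If all languages in \NEXP{} have polynomial-size circuits, then for
  each such language and each exponential-time verifier for it, every
  yes-instance has an accepted witness that is the truth table of a circuit of
  polynomial size \citep{impagliazzo02,williams13}.
\item[(R4)] There is an $\eta>0$ such that for large $m$ and
  $r=\lfloor m^{1/4}\rfloor$, every monotone circuit that accepts all $m$-vertex
  graphs with an $r$-clique and rejects all $(r-1)$-colourable ones has size at
  least $2^{m^\eta}$ \citep{alon87}.
\end{description}

\section{Bipolar Realisability}

\subsection{Stars and poles}

The \emph{interval} between two sets is
$[M,Z]=\set{K\mid M\cap Z\subseteq K\subseteq M\cup Z}$. A family $Q$ of sets is a
\emph{star with centre $Z$} if $[M,Z]\subseteq Q$ for all $M\in Q$. Equivalently,
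membership in $Q$ is monotone in the elements of $Z$ and antitone in all other
elements. The empty family is a star with any centre, and an interval is a star
with any of its members as centre. Stars with a common centre are closed under
union and intersection.

Let $D$ be a bipolar ADF. For $a\in A$, let $Z_a$ be the set of all $b\ne a$ such
that $(b,a)$ is supporting. We call $Z_a$ and $A\setminus Z_a$ the two
\emph{poles} of $a$. Only the second contains $a$.

\begin{lemma}
\label{lem:pole}
Let $a$ refute $M$, and let $Z$ be the pole of $a$ that agrees with $M$ on $a$.
Then $a$ refutes every member of $[M,Z]$.
\end{lemma}
\begin{proof}
All members of $[M,Z]$ agree on $a$. If $a\notin M$, then $C_a(M)=\tvt$. Moving
from $M$ towards $Z_a$ adds supporters and removes attackers, so the value stays
$\tvt$. If $a\in M$, then $C_a(M)=\tvf$. Moving towards $A\setminus Z_a$ removes
supporters and adds attackers, so the value stays $\tvf$.
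\end{proof}

The lemma already explains the example that \citet{strass14} checked by machine.

\begin{example}
\label{exm:parity}
Let $A=\set{x,y,z}$ and $X=\set{\emptyset,\set{x,y},\set{x,z},\set{y,z}}$.
Changing one statement in any of the four non-models gives a model. By
Lemma~\ref{lem:pole}, each non-model must therefore be a pole of a statement that
refutes it. No two of the four are complementary, so a realisation would need four
statements.
\end{example}

\subsection{From tasks to model sets}
\label{sec:tasks}

In Example~\ref{exm:parity} there is one statement too few. We now build model
sets in which the count is exact. The job that three distinguished statements
$T=\set{1,2,3}$ are then left with is described by the next definition. We call
subsets $\tau\subseteq T$ \emph{types}, and identify a tuple of subsets of disjoint
sets with its union.

\begin{definition}
\label{def:task}
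A \emph{task} consists of
\begin{itemize}
\item finite sets $V$ and $S$, disjoint from each other and from $T$, with
  $|V|\ge 9$;
\item a set $\Gamma\subseteq V$ with $|\Gamma|=4$ and a family
  $\light\subseteq 2^V$, whose members are called \emph{light};
\item for each $k\in T\cup S$, a star $Q_k\subseteq 2^T\times 2^V$ with centre
  $(\tau_k,q_k)$.
\end{itemize}
A set $y\subseteq V$ is \emph{large} if $|V\setminus y|\le 3$. A \emph{demand} is a
pair $(\tau,y)$ such that $y$ is not large and $(\tau,y)\notin Q_k$ for all
$k\in S$. We require the following.
\begin{description}
\item[(T1)] $\light$ contains all sets of size at most $4$, and is closed under
  subsets and under union with $\Gamma$.
\item[(T2)] No $Q_k$ contains a pair $(\tau,y)$ with $y$ large. For $k\in S$ we have
  $|q_k|\le 3$. For $a\in T$ we have $(\tau_a,q_a)=(T,\Gamma)$, and $a\in\tau$ for all
  $(\tau,y)\in Q_a$.
\item[(T3)] If $(\tau,y)$ is a demand, then $y\cap\Gamma=\emptyset$ and $y$ is not
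  light.
\item[(T4)] For each $k\in T\cup S$ and each demand $(\tau,y)\notin Q_k$, there is a
  light $y'\in[y,q_k]$ with $(\tau,y')\notin Q_k$.
\end{description}
A \emph{solution} is a triple of functions
$h_a:2^{T\setminus\set a}\times 2^V\to\set{\tvt,\tvf}$, $a\in T$, monotone in the
second argument, such that each demand $(\tau,y)$ is \emph{met} by some $a\in T$.
This means that
\[
 \bigl(a\notin\tau\text{ and }h_a(\tau,y)=\tvt\bigr)
 \quad\text{or}\quad
 \bigl((\tau,y)\in Q_a\text{ and }h_a(\tau\setminus\set a,y)=\tvf\bigr).
\]
The solution is \emph{regular} if each $h_a$ is also antitone in its first
argument.
\end{definition}

To turn a task into a model set, we first give each statement an address. Let
$\mu$ be the least positive integer with $2^{\mu-1}\ge 3+|V|+|S|+6\mu$. Take new
statements $G=\set{1,\dots,\mu}\times\set{0,1}\times\set{1,2,3}$ and put
\[
 A=T\cup V\cup G\cup S,\qquad n=|A|.
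\]
Then $n\le 2^{\mu-1}$, and $2^\mu<4n$ by minimality, so that $2^{|G|}<(4n)^6$.
Choose distinct words $w^k\in\set{0,1}^\mu$ for $k\in A$ such that $w^k_i\ne b$
whenever $k=(i,b,j)\in G$. This can be done greedily, as each $k$ has at least $n$
candidates. The \emph{address} of $k$ is
\[
 p_k=\set{(i,w^k_i,j)\mid 1\le i\le\mu,\ 1\le j\le 3}\subseteq G.
\]
We have $k\notin p_k$, and $|p_k\setminus p_l|\ge 3$ for $k\ne l$. Fix sets
$d_k\subseteq c_k\subseteq p_k$ with $|c_k|=|p_k|-1$ and $|d_k|=|p_k|-2$.

Interpretations that are disjoint from $S$ are written as triples $(\tau,y,u)$ with
$\tau\subseteq T$, $y\subseteq V$ and $u\subseteq G$. For $k\in V\cup G$, put
$q_k=\emptyset$ and $Q_k=\emptyset$. Let $\Theta_k=2^T$ for $k\notin T$, and
$\Theta_a=\set{\tau\subseteq T\mid a\in\tau}$ for $a\in T$.

\begin{definition}
\label{def:X}
The \emph{pocket} of $k\in A$ is $P_k=\Theta_k\times\set{q_k}\times\set{p_k}$. Let
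\[
 E_k=\begin{cases}
 P_k & \text{if }k\in V\cup G,\\
 \bigl(\Theta_k\times\set{q_k}\times\set{c_k,p_k}\bigr)\ \cup\
 \bigl(Q_k\times 2^{c_k}\bigr) & \text{if }k\in T\cup S.
 \end{cases}
\]
The \emph{model set of the task} is
\[
 X=\set{(\tau,y,\emptyset)\mid y\text{ large}}\ \cup\
 \Bigl(\set{(\tau,y,u)\mid y\text{ light},\ u\ne\emptyset}
 \setminus\bigcup_{k\in A}E_k\Bigr).
\]
\end{definition}

In the intended realisation, the statements in $G$ refute the triples with
$u\ne\emptyset$ and $y$ not light, and each $k\in S$ refutes $E_k$. Among the
non-models with $u=\emptyset$, only the demands remain. Condition (T4) puts a model
between each demand and one pole of every statement outside $T$, and the large sets
do the same for the opposite pole.

\begin{theorem}
\label{thm:task}
Let $X$ be the model set of a task.
\begin{enumerate}
\item If the task has a regular solution, then $X$ is realisable.
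\item For every realisation of $X$, the functions
  $h_a(\sigma,y)=C_a(\sigma\cup(y\setminus\Gamma))$, $a\in T$, form a solution of the
  task.
\end{enumerate}
\end{theorem}
The two parts are proved as Lemmas~\ref{lem:complete} and~\ref{lem:sound} in the
Appendix.

Next we show that the demands can be specified by formulas, while $X$ stays small.
Let $V$ and $\Gamma$ be as in Definition~\ref{def:task}. For each type $\tau$, let
$\psi_\tau$ be a CNF over $V$ with at most three literals per clause and without
tautological clauses. Assume that all its models are disjoint from $\Gamma$ and
have at least five elements. Put
\[
 \light_0=\set{y\subseteq V\mid |y\setminus\Gamma|\le 4}.
\]
Let $S$ contain one element $k$ for each type $\tau$ and clause $\kappa$ of
$\psi_\tau$. Let $\tau_k=\tau$, let $q_k$ be the set of variables negated in
$\kappa$, and let
\[
 Q_k=\set{(\tau,y)\mid y\text{ falsifies }\kappa\text{ and is not large}}.
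\]

\begin{lemma}
\label{lem:clausal}
With these data and $\light=\light_0$, the demands are the pairs $(\tau,y)$ with
$y\models\psi_\tau$. Conditions (T1) and (T3) hold, and each $Q_k$ with $k\in S$ is a
star satisfying (T2) and (T4). If the data are completed to a task by stars
$Q_1,Q_2,Q_3$ with polynomial-time membership tests, then its model set has
$O(n^{10})$ elements and can be listed in polynomial time.
\end{lemma}
\begin{proof}
A model of $\psi_\tau$ is not large, since it misses $\Gamma$. This gives the
description of the demands, and (T1)--(T3) are immediate. If $(\tau,y)\in Q_k$, then
$q_k\subseteq y$, and all sets between $q_k$ and $y$ falsify $\kappa$ and are not
large. So $Q_k$ is a star. For (T4), let $(\tau,y)$ be a demand. If
$\tau\ne\tau_k$, take $y'=q_k$. Otherwise $y$ satisfies $\kappa$, so it differs from
$q_k$ on a variable $v$ of $\kappa$. Then $y'=q_k\sd\set v$ is light, lies in
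$[y,q_k]$ and satisfies $\kappa$. Finally, there are $O(n^4)$ light or large sets and
$O(n^6)$ subsets of $G$, so we can test all candidates for membership in $X$.
\end{proof}

\subsection{From formulas to tasks}

A demand resembles a clause with up to three literals, one for each $a\in T$. The
signs of these literals are dictated by the type of the demand. We first show that
this restriction does not make satisfiability easier.

\begin{definition}
A \emph{cube formula} is a CNF in which each variable has a \emph{class}
$(a,\sigma)$, with $a\in T$ and $\sigma\subseteq T\setminus\set a$, and each clause
has a type $\tau\subseteq T$. A clause of type $\tau$ has exactly one literal in each
\emph{direction} $a\in T\setminus\tau$, at most one in each direction $a\in\tau$, and
no others. The literal in direction $a$ is on a variable of class
$(a,\tau\setminus\set a)$, and it is negative if and only if $a\in\tau$.
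\end{definition}

The translation uses the familiar device of replacing a variable by a cycle of
implications \citep{tovey84}. Our cycle runs along three faces of the cube $2^T$.

\begin{lemma}
\label{lem:cube}
Every 3-CNF $\Phi$ has an equisatisfiable cube formula $\Phi^\circ$ with variables
$x_1,\dots,x_{12}$ for each variable $x$ of $\Phi$. The variable $x_1$ has class
$(1,\set{2,3})$, and if $\alpha$ satisfies $\Phi^\circ$, then
$x\mapsto\neg\alpha(x_1)$ satisfies $\Phi$.
\end{lemma}
\begin{proof}
Consider the closed walk with $\rho_0=T$ and $\rho_i=\rho_{i-1}\sd\set{a_i}$ given by
\[
\begin{array}{c|cccccccccccc}
 i      &1 &2&3 &4  &5 &6&7 &8  &9 &10&11&12\\\hline
 a_i    &1 &2&1 &2  &3 &1&3 &1  &2 &3 &2 &3\\
 \rho_i &23&3&13&123&12&2&23&123&13&1 &12&123
\end{array}
\]
Give $x_i$ the class $(a_i,\rho_i\setminus\set{a_i})$. Let $\lambda_i=\neg x_i$ if
$a_i\in\rho_{i-1}$, and $\lambda_i=x_i$ otherwise. Then $\lambda_i$ may stand in
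direction $a_i$ in a clause of type $\rho_{i-1}$, and $\neg\lambda_i$ may do so in a
clause of type $\rho_i$. With indices modulo $12$, include the clauses
$\neg\lambda_i\lor\lambda_{i+1}$ of type $\rho_i$. They are allowed because
$a_i\ne a_{i+1}$ and the third direction always belongs to $\rho_i$. Together they say
that $\lambda_1,\dots,\lambda_{12}$ have the same value, which we take as the value of
$x$.

In a clause of type $T$, the literal $x$ is now available in directions $1,2,3$ as
$\lambda_1,\lambda_9,\lambda_5$. The literal $\neg x$ is available as
$\neg\lambda_8,\neg\lambda_4,\neg\lambda_{12}$. Write each clause of $\Phi$ with three
literals, repeating one if necessary, and include it with type $T$, its $a$-th literal
being replaced by the copy for direction $a$.
\end{proof}

Now let $\Psi$ be a cube formula whose variables are named by strings in
$\set{0,1}^\ell$, where $\ell\ge5$. Let $V$ be the disjoint union of
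\begin{itemize}
\item a four-element set $\Gamma$ and a single element $\delta$;
\item a block $V_{a,\sigma}$ for each class, consisting of four \emph{marks} and a copy
  of $\set{1,\dots,\ell}\times\set{0,1}$;
\item a block $U_\sigma$ of auxiliary elements for each $\sigma\subseteq T$, to be
  chosen later.
\end{itemize}
For a variable $v$ of class $(a,\sigma)$, let $\code(v)\subseteq V_{a,\sigma}$ consist
of the pairs $(i,b)$ such that $b$ is the $i$-th bit of the name of $v$. An
\emph{encoding} of a clause of type $\tau$ is a pair $(\tau,y)$ with $\delta\in y$,
$y\cap\Gamma=\emptyset$ and the following properties.
\begin{itemize}
\item If the clause has a literal on $v$ in direction $a$, then
  $y\cap V_{a,\tau\setminus\set a}=\code(v)$.
\item The set $y\cap U_\tau$ is arbitrary.
\item Every other block $V_{a,\sigma}$ or $U_\sigma$ is contained in $y$ if
  $\sigma\subseteq\tau$, and is disjoint from $y$ otherwise.
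\end{itemize}
For $a\in T$, define
\begin{equation}
\label{eq:Qa}
 Q_a=\set{(\tau,y)\mid a\in\tau,\text{ and $y$ contains no mark of any
 $V_{a,\sigma}$ with }\sigma\supseteq\tau\setminus\set a}.
\end{equation}
This is a star with centre $(T,\Gamma)$. It satisfies (T2), because its members miss
the four marks of $V_{a,T\setminus\set a}$. It satisfies (T4) whenever (T1) and (T3)
hold: take $y'=\Gamma$ if $a\notin\tau$, and otherwise $y'=\set\beta$ for a mark
$\beta\in y$ that violates~\eqref{eq:Qa}.

\begin{lemma}
\label{lem:encode}
Consider a task over $V$ with the stars~\eqref{eq:Qa}. Suppose that every demand
encodes a clause of $\Psi$, and that every clause is encoded by some demand.
\begin{enumerate}
\item If $\Psi$ is satisfiable, then the task has a regular solution.
\item For a variable $v$ of class $(a,\sigma)$, let $y_v$ be the union of
  $\set\delta$, $\code(v)$ and all blocks $V_{b,\rho}\ne V_{a,\sigma}$ and $U_\rho$ with
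  $\rho\subseteq\sigma$. For every solution, the assignment $\alpha(v)=h_a(\sigma,y_v)$
  satisfies $\Psi$.
\end{enumerate}
\end{lemma}
\begin{proof}
In an encoding $(\tau,y)$, all blocks $V_{a,\sigma}$ with
$\sigma\supsetneq\tau\setminus\set a$ are disjoint from $y$. So for $a\in\tau$, the
encoding lies in $Q_a$ if and only if its clause has a literal in direction $a$.
\begin{enumerate}
\item Fix a satisfying assignment. Let $h_a(\sigma,y)=\tvt$ if and only if
  $\code(v)\subseteq y$ for some true variable $v$ of a class $(a,\rho)$ with
  $\rho\supseteq\sigma$. This function is monotone in $y$ and antitone in $\sigma$. If
  $(\tau,y)$ encodes a clause with a literal on $v$ in direction $a$, then
  $h_a(\tau\setminus\set a,y)$ is the value of $v$, because codes are non-empty and
  pairwise incomparable. Hence a demand is met by the direction of any true literal of
  its clause.
\item Take a clause and a demand $(\tau,y)$ that encodes it, and let $a$ meet this
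  demand. Then the clause has a literal in direction $a$, on a variable $v$ of class
  $(a,\sigma)$ with $\sigma=\tau\setminus\set a$. The sets $y$ and $y_v$ agree on
  $V_{a,\sigma}\cup\Gamma\cup\set\delta$.

  Suppose $a\notin\tau$. Then $y$ only intersects blocks whose index $\rho$ is contained
  in $\tau=\sigma$, so $y\subseteq y_v$. Hence $\alpha(v)\ge h_a(\sigma,y)=\tvt$, and the
  literal, which is positive, is true.

  Suppose $a\in\tau$. Apart from $V_{a,\sigma}$, the blocks that are treated specially in
  the encoding have an index containing $a$. So $y$ contains every other block with index
  $\rho\subseteq\sigma$, and $y_v\subseteq y$. Hence $\alpha(v)\le h_a(\sigma,y)=\tvf$,
  and the literal, which is negative, is true.\qedhere
\end{enumerate}
\end{proof}

\subsection{Complexity}

Putting the pieces together, we find that a short list of models can force an
acceptance condition to contain a satisfying assignment of an exponentially large
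formula.

\begin{theorem}
\label{thm:universal}
From a succinct 3-CNF $\Phi$, one can compute in polynomial time a vocabulary $A$ and
the list of a set $X\subseteq 2^A$ such that $X$ is realisable if and only if $\Phi$ is
satisfiable. Moreover, there are interpretations $M_x\subseteq A$, one for each variable
$x$, such that for every realisation of $X$ the assignment $x\mapsto\neg C_1(M_x)$
satisfies $\Phi$. As a function of the name of $x$, each bit of $M_x$ is a constant, a
bit of the name, or the negation of such a bit.
\end{theorem}
\begin{proof}
Let $\Psi=\Phi^\circ$, where we regard all strings of the appropriate length as
variables of $\Phi$ and name $x_i$ by appending four bits to the name of $x$. Let $V_0$
be the union of the blocks $V_{a,\sigma}$. Given the circuit for $\Phi$, we can verify in
non-deterministic polynomial time that a subset of $V_0$ is the $V_0$-part of an encoding
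of a clause of type $\tau$: guess the index of a clause of $\Phi$, or a variable and a
position on its cycle. The Cook--Levin construction thus yields a 3-CNF whose models,
restricted to $V_0$, are exactly these subsets. Let $U_\tau$ be its set of auxiliary
variables. Obtain $\psi_\tau$ by adding unit clauses that fix $\delta$, $\Gamma$ and the
blocks $U_\sigma$ with $\sigma\ne\tau$ as required for an encoding.

Each model of $\psi_\tau$ misses $\Gamma$ and has at least $\ell\ge5$ elements in
$V_{1,\emptyset}$. By Lemma~\ref{lem:clausal}, these formulas and the
stars~\eqref{eq:Qa} define a task whose model set $X$ can be listed in polynomial time.
The task satisfies the hypothesis of Lemma~\ref{lem:encode}. If $\Phi$ is satisfiable,
then the task has a regular solution, so $X$ is realisable by Theorem~\ref{thm:task}.
Conversely, by the same theorem every realisation yields a solution.
Lemmas~\ref{lem:encode} and~\ref{lem:cube} turn it into the stated satisfying assignment,
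with $M_x=\set{2,3}\cup y_{x_1}$. Only the part $\code(x_1)$ of this set depends on $x$.
\end{proof}

\begin{theorem}
\label{thm:nexp}
Deciding whether a model set is realisable is \NEXP-complete if the set is given by a
list, by a propositional formula, or as the set of supported models of a normal logic
program or of an ADF with acceptance formulas.
\end{theorem}
\begin{proof}
For membership, guess the $n$ truth tables of the acceptance conditions and check
bipolarity and the model set exhaustively. Hardness for lists follows from (R1) and
Theorem~\ref{thm:universal}. The translations of Section~\ref{sec:repr} carry it over to
the other representations.
\end{proof}

Since \NEXP{} is provably larger than \NP, we obtain impossibility results that do not
rest on any conjecture.

\begin{corollary}
\label{cor:nocert}
Realisability of lists is neither in \NP{} nor in \coNP. Furthermore, no polynomial-time
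algorithm maps every realisable list to a realisation, even if acceptance conditions may
be output as arbitrary circuits.
\end{corollary}
\begin{proof}
Membership in \NP{} would contradict (R2). Membership in \coNP{} would give
$\NP\subseteq\NEXP\subseteq\coNP$, hence $\NP=\coNP=\NEXP$, which again contradicts (R2).
If the algorithm existed, we could run it on any list within its time bound, and check in
\coNP{} that the output is bipolar and has the listed models and no others. This would
place realisability in \coNP.
\end{proof}

\citet[Theorem~3]{strass14} measures the input by the size of the truth table and proves
membership in \NP. For a matching lower bound we can afford only logarithmically many
statements. In exchange, $X$ may be dense, and we use this freedom by enlarging the family
of light sets.

\begin{theorem}
\label{thm:np}
Deciding whether a model set given by its truth table is realisable is \NP-complete.
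\end{theorem}
\begin{proof}
Let $\Phi$ be an explicitly given 3-CNF, and name the variables of $\Psi=\Phi^\circ$ with
$\ell=O(\log|\Phi|)$ bits. Let each $U_\tau$ be a copy of the union $V_0$ of the blocks
$V_{a,\sigma}$. Let $\psi_\tau$ consist of the unit clauses from the proof of
Theorem~\ref{thm:universal}, together with binary clauses saying that each element of
$V_0$ and its copy in $U_\tau$ have opposite values. All models of $\psi_\tau$ have the
same size, which is at least five. Each clause of type $\tau$ has exactly one encoding
$(\tau,y)$ with $y\models\psi_\tau$. Let $N_\tau$ be the set of these $y$.

Take the task given by Lemma~\ref{lem:clausal} and~\eqref{eq:Qa}, and change it in two
ways. First, put $\light=\light_0\cup\set{y\mid\delta\notin y}$. Second, add to $S$ one
element for each type $\tau$, with the star
\[
 \set{(\tau,y)\mid y\text{ is not large and no member of $N_\tau$ is a subset of }
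 y\cup\set\delta}
\]
and centre $(\tau,\emptyset)$. As the models of $\psi_\tau$ have equal size and contain
$\delta$, the demands are now exactly the pairs $(\tau,y)$ with $y\in N_\tau$. Conditions
(T1)--(T3) hold, and (T4) persists for the old stars. For the new ones it holds with
$y'=y\setminus\set\delta$.

By Lemmas~\ref{lem:cube} and~\ref{lem:encode} and Theorem~\ref{thm:task}, the model set
of this task is realisable if and only if $\Phi$ is satisfiable. Since $|V|+|S|=O(\ell)$,
we have $n=O(\log|\Phi|)$, and the truth table can be computed from
Definition~\ref{def:X} in polynomial time.
\end{proof}

\subsection{Succinctness}

We turn to the size of realisations. First we allow arbitrary formulas for the acceptance
conditions, provided that the functions they define are bipolar.

\begin{theorem}
\label{thm:succinct}
The following are equivalent.
\begin{enumerate}
\item Every realisable $X\subseteq 2^A$ has a realisation by formulas of size polynomial in
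  $|A|+|X|$.
\item For every ADF $D$ given by formulas, if $\su(D)$ is realisable, then it has a
  realisation by formulas of size polynomial in the size of $D$.
\item Every language in \NEXP{} has (non-uniform) formulas of polynomial size.
\end{enumerate}
The equivalence also holds with circuits in place of formulas throughout.
\end{theorem}
\begin{proof}
We treat both versions together.

``$2\Rightarrow1$'': Translate the list into an ADF as in Section~\ref{sec:repr}.

``$1\Rightarrow3$'': We can decide realisability of a list by trying all candidates of
polynomial size. By Theorem~\ref{thm:nexp}, this gives $\NEXP=\EXP$. So let $L$ be decided
by a deterministic exponential-time machine, and fix an input length $m$. Let $\Phi_m$ be
the conjunction, over all $w\in\set{0,1}^m$ and with disjoint variables, of the tableau
formulas that describe the run on $w$ without requiring acceptance. This is a satisfiable
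3-CNF with a succinct description of size $m^{O(1)}$. It has variables $x^w$, named by $w$
followed by constant bits, such that in every satisfying assignment $x^w$ is true if and
only if $w\in L$. Apply Theorem~\ref{thm:universal} and take a realisation of polynomial
size. Then $w\in L$ if and only if $C_1(M_{x^w})=\tvf$. Substituting constants and literals
into the representation of $C_1$ and negating the result gives a representation of
$L\cap\set{0,1}^m$ of size $m^{O(1)}$.

``$3\Rightarrow2$'': Consider the verifier that, on input $D$, expects the truth tables of
a realisation of $\su(D)$, concatenated and padded to a length that is a power of two. By
(R3), if $\su(D)$ is realisable, some accepted witness is the truth table of a
polynomial-size circuit. Fixing the input bits that select a statement gives
polynomial-size circuits for all acceptance conditions. In the formula version, the
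hypothesis also provides polynomial-size formulas for the circuit evaluation problem.
Substituting the descriptions of our circuits into them yields the required formulas.
\end{proof}

Thus general ADFs are superpolynomially more succinct than bipolar ones, on model sets that
both can express, exactly if \NEXP{} does not have polynomial-size formulas. This hypothesis
follows from the one used by \citet{lifschitz06} to separate logic programs from
propositional logic, namely that $\mathsf{P}$ does not have such formulas.

If bipolarity has to be visible in the syntax, no hypothesis is needed. We force an
acceptance condition to separate graphs with a large clique from graphs with a small
colouring, an idea borrowed from monotone interpolation in proof complexity
\citep{krajicek97,pudlak97}.

\begin{theorem}
\label{thm:monotone}
There is an $\varepsilon>0$ such that for infinitely many $n$, some set of $O(n^{10})$
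interpretations over $n$ statements is realisable, but each of its realisations has an
acceptance condition whose syntactically bipolar circuits all have size at least
$2^{n^\varepsilon}$.
\end{theorem}
\begin{proof}
Let $m$ be large and $r=\lfloor m^{1/4}\rfloor$. Let $V$ be the disjoint union of the edge
set $K$ of the complete graph on $m$ vertices, four-element sets $\Gamma$ and $\Delta$, and
sets $U,U'$ of auxiliary variables with $|U|\ge5$. We identify graphs with subsets of $K$.
Choose 3-CNFs of size $m^{O(1)}$ as follows.
\begin{itemize}
\item The models of $\psi_{\set{2,3}}$, restricted to $K$, are the graphs with an
  $r$-clique. The formula uses $U$ as auxiliary variables and makes
  $U'\cup\Gamma\cup\Delta$ false.
\item The models of $\psi_T$, restricted to $K$, are the $(r-1)$-colourable graphs. The
  formula uses $U'$ as auxiliary variables, makes $U$ true and makes $\Gamma\cup\Delta$
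  false.
\item All other $\psi_\tau$ are unsatisfiable.
\end{itemize}
Put $Q_1=\set{(\tau,y)\mid 1\in\tau,\ y\cap\Delta=\emptyset}$ and $Q_2=Q_3=\emptyset$. These
stars satisfy (T2), and (T4) with $y'=\Gamma$. Lemma~\ref{lem:clausal} gives a task whose
model set $X$ has $O(n^{10})$ elements, where $m\le n\le m^{O(1)}$. For a regular solution,
let $h_1(\sigma,y)=\tvt$ if and only if $y\cap K$ has an $r$-clique, and let $h_2$ and $h_3$
be constant. So $X$ is realisable.

Now take any realisation, and let $h_1,h_2,h_3$ be the solution from
Theorem~\ref{thm:task}. Only statement $1$ can meet a demand. For $H\subseteq K$, define the
monotone function
\[
 g(H)=h_1(\set{2,3},H\cup U)=C_1(\set{2,3}\cup H\cup U).
\]
If $H$ has an $r$-clique, there is a demand $(\set{2,3},y)$ with $y\subseteq H\cup U$, so
$g(H)=\tvt$. If $H$ is $(r-1)$-colourable, there is a demand $(T,y)$ with
$y\supseteq H\cup U$, so $g(H)=\tvf$. Substituting constants into a syntactically bipolar
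circuit for $C_1$ gives one for $g$. If an edge occurs negatively in it, then $g$ is both
monotone and antitone in that edge, so the edge can be replaced by a constant. What remains
is a monotone circuit for $g$, which has size at least $2^{m^\eta}$ by (R4).
\end{proof}

Finally, we identify the cause of this growth. It disappears for model sets that can be
realised without a statement properly supporting itself.

\begin{proposition}
\label{prop:noself}
Let $X\ne\emptyset$ have a realisation in which every link $(a,a)$ is attacking (possibly
redundant). Then $X$ has a realisation in which each acceptance condition is a syntactically
bipolar formula of size $O(|A|\cdot|X|)$.
\end{proposition}
\begin{proof}
Take such a realisation, and write $M\le_aN$ if $M\cap Z_a\subseteq N$ and
$N\setminus(Z_a\cup\set a)\subseteq M$. If $M\le_aN$ and the two sets agree on $a$, then
$C_a(M)\le C_a(N)$. Let $C'_a(M)=\tvt$ if and only if
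\begin{enumerate}
\item[(i)] $N\le_aM$ for some $N\in X$ with $a\in N$, or
\item[(ii)] $a\notin M$, and $M\not\le_aN$ for all $N\in X$ with $a\notin N$.
\end{enumerate}
Written out, this is a formula of the stated size in which the members of $Z_a$ occur only
positively and all other statements only negatively. If $a\in M$ and $C_a(M)=\tvf$, then (i)
and (ii) fail. If $a\notin M$ and $C_a(M)=\tvt$, then (ii) holds. So every non-model is still
refuted. Now let $M\in X$. If $a\in M$, then (i) holds. If $a\notin M$, then (ii) fails, and
so does (i), which would give $C_a(M)\ge C_a(N\setminus\set a)\ge C_a(N)=\tvt$. So $M$ is
still a model.
\end{proof}

\section{Discussion}

We have shown that two-valued realisability in bipolar ADFs over a fixed vocabulary is
\NP-complete for truth tables and \NEXP-complete for lists of models. The two adjacent levels
of the expressiveness hierarchy, the antichains and the arbitrary model sets, are recognised
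in polynomial time. The level between them provably is not, when the models are listed, and it
has no polynomially verifiable certificates for either answer. In terms of complexity classes,
the search procedures of \citet{strass14} and \citet{linsbichler16} are therefore optimal for
this problem. The results apply verbatim to the question whether a set of configurations is
the exact fixed-point set of some locally monotone Boolean network.

This matters for applications such as model-based revision, where a target model set is
computed first and a knowledge base is recovered from it afterwards. If the result has to be
bipolar and the vocabulary is fixed, the second step cannot be done in polynomial time, even
when the models are listed and success is guaranteed.

Several questions remain. Our construction uses statements with many parents, and the picture
changes if their number is bounded, since realisations are then small.
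Proposition~\ref{prop:noself} shows that self-support is essential for the large realisations
we found. Its proof introduces self-attacks, however, so it does not settle the complexity of
realisability by ADFs that have no self-links at all. Lastly, our hard instances have
$O(n^{10})$ models, and we have made no attempt to lower the exponent. It would be useful to
know for how many models a simple criterion is still possible.

\appendix
\section*{Appendix}

Fix a task and let $X$ be its model set. We use two facts about Definition~\ref{def:X}.
\begin{description}
\item[(F1)] \emph{Each $E_k$ is disjoint from $X$. For $k\in T\cup S$, it is a star with centre
  $(\tau_k,q_k,c_k)$.} The first claim follows from the definition of $X$ and (T2). For the
  second, $E_k$ is the union of an interval containing this centre and a product of stars.
\item[(F2)] \emph{If $y$ is light, $|p_k\setminus u|\le2$ and $(\tau,y,u)\notin E_k$, then
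  $(\tau,y,u)\in X$.} Indeed, for $l\ne k$ the set $u$ contains an element of
  $p_k\setminus p_l$. So $u$ is non-empty, and the triple is not in $E_l$, whose members all
  have their third component inside $p_l$.
\end{description}

\begin{lemma}
\label{lem:complete}
If the task has a regular solution, then $X$ is realisable.
\end{lemma}
\begin{proof}
Let $h_1,h_2,h_3$ be a regular solution. For $M\subseteq A$, write $M\setminus S=(\tau,y,u)$. We
define the acceptance conditions in four groups, and check in each case that they are bipolar
and refute no member of $X$.
\begin{enumerate}
\item For $k\in S$, let $C_k(M)=\tvt$ if and only if $k\notin M$ and $(\tau,y,u)\in E_k$. This is
  bipolar by (F1). The statement $k$ refutes exactly those $M$ with $k\in M$ or
  $(\tau,y,u)\in E_k$, and none of them is in $X$.

\item For $k\in V$, let $C_k(M)=\tvt$ if and only if $k\in y$, or $y\subseteq\set k$ and $u=p_k$.
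  The links from $p_k\cup\set k$ are supporting and all others are attacking. The statement $k$
  refutes exactly those $M$ with $(\tau,y,u)\in E_k$.

\item For $k\in G$, let $C_k(M)=\tvt$ if and only if either $k\in u$ and $y$ is light, or
  $y=\emptyset$ and $u\setminus\set k=p_k$. Again the links from $p_k\cup\set k$ are supporting
  and all others are attacking, because $\light$ is closed under subsets. As $k\notin p_k$ and
  $\emptyset$ is light, $k$ refutes exactly those $M$ for which $(\tau,y,u)\in E_k$, or $k\in u$
  and $y$ is not light. None of them is in $X$.

\item For $a\in T$, consider the complementary triples $Y=(T,\Gamma,c_a)$ and
  $\bar Y=(\emptyset,V\setminus\Gamma,G\setminus c_a)$. Among the demands met by $a$, let $N^+$
  contain those whose type omits $a$, and let $N^-$ contain the others. Put
  \begin{align*}
   I_a&=\bigcup_{(\tau',y')\in N^+}[(\tau',y',\emptyset),\bar Y],\\
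   O_a&=\set{(\tau',y',u')\in E_a\mid y'\text{ light}}\ \cup
        \bigcup_{(\tau',y')\in N^-}[(\tau',y',\emptyset),Y].
  \end{align*}
  Then $I_a$ is a star with centre $\bar Y$ whose members omit $a$. By (F1) and (T1), $O_a$ is a
  star with centre $Y$. Since $N^-\subseteq Q_a$, we have $O_a\subseteq E_a$, so the members of
  $O_a$ contain $a$. Let $C_a(M)=\tvt$ if and only if
  \[
   (\tau,y,u)\in I_a\qquad\text{or}\qquad a\in\tau\text{ and }(\tau,y,u)\notin O_a .
  \]
  The statement $a$ refutes exactly those $M$ with $(\tau,y,u)\in I_a\cup O_a$. The set $O_a$ is
  disjoint from $X$ by (F1). By (T3) and (T1), the second component of a member of $I_a$ misses
  $\Gamma$ and is not light. So it is neither large nor light, and $I_a$ is disjoint from $X$
  too.

  For either value of $a$, the function $C_a$ is monotone in the elements of $\bar Y$, antitone
  in the elements of $Y\setminus\set a$, and independent of $S$. It remains to show that the link
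  $(a,a)$ is supporting. If it is not, there is a triple $(\tau,y,u)\in I_a$ with
  $(\tau\cup\set a,y,u)\in O_a$. The first membership gives a demand $(\tau^+,y^+)\in N^+$ with
  \[
   \tau\subseteq\tau^+\quad\text{and}\quad y^+\subseteq y\subseteq V\setminus\Gamma .
  \]
  As $y$ is not light, the second gives a demand $(\tau^-,y^-)\in N^-$ with
  \[
   \tau^-\subseteq\tau\cup\set a\quad\text{and}\quad y\subseteq y^-\cup\Gamma .
  \]
  Hence $\tau^-\setminus\set a\subseteq\tau^+$ and $y^+\subseteq y^-$. Since the solution is
  regular, $\tvt=h_a(\tau^+,y^+)\le h_a(\tau^-\setminus\set a,y^-)=\tvf$, a contradiction.
\end{enumerate}
Now let $M\notin X$. We show that $M$ is refuted. If $M$ contains some $k\in S$, then $k$ refutes
it. So let $M=(\tau,y,u)$.
\begin{itemize}
\item If $u\ne\emptyset$ and $y$ is not light, then every $k\in u$ refutes $M$.
\item If $u\ne\emptyset$ and $y$ is light, then $M\in E_k$ for some $k$, and this $k$ refutes $M$.
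\item If $u=\emptyset$, then $y$ is not large. Either $(\tau,y)\in Q_k$ for some $k\in S$, in which
  case $M\in E_k$ and $k$ refutes $M$. Or $(\tau,y)$ is a demand, and $M\in I_a\cup O_a$ for any
  $a$ that meets it.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}
\label{lem:sound}
For every realisation of $X$, the functions $h_a(\sigma,y)=C_a(\sigma\cup(y\setminus\Gamma))$,
$a\in T$, form a solution of the task.
\end{lemma}
\begin{proof}
We count poles together with the statements they belong to, so there are $2n$ of them. A pole $Z$
is \emph{tied to} $k\in A$ if
\[
 Z\cap V=q_k\qquad\text{and}\qquad c_k\subseteq Z\cap G\subseteq p_k .
\]
\begin{enumerate}
\item \emph{If a statement $j$ refutes some $W\in P_k$, then the pole $Z$ of $j$ that agrees with
  $W$ on $j$ is tied to $k$.}

  Let $b$ be any element of $V\cup G$ other than the single element of $p_k\setminus c_k$. Then
  $W\sd\set b$ is not in $E_k$. Its second component is light by (T1) and (T2), so it is in $X$
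  by (F2). By Lemma~\ref{lem:pole} it cannot lie in $[W,Z]$. Hence $Z$ agrees with $W$ on $b$.

\item \emph{Each statement has exactly one tied pole, and exactly one pole is tied to each
  $k\in A$.}

  A pole is tied to at most one $k$, because $c_k\not\subseteq p_l$ for $k\ne l$. The two poles of
  a statement cannot both be tied, because they are complementary and $|q_k|+|q_l|\le8<|V|$ for all
  $k,l$. So at most $n$ poles are tied. On the other hand, each of the $n$ pockets is non-empty and
  consists of non-models, so by step~1 some pole is tied to each $k$.

\item \emph{For $a\in T$, the pole $A\setminus Z_a$ is tied to $a$.}

  Let $Z$ be the tied pole of $a$, and let it be tied to $k$. Every member of $P_k$ is refuted by
  some statement. By steps~1 and~2, this statement is $a$, and the member agrees with $Z$ on $a$.
  For $k\ne a$, however, the pocket $P_k$ has members with and without $a$. So $k=a$ and $a\in Z$.

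  It follows that the tied poles of the statements outside $T$ are tied to elements outside $T$.

\item \emph{Let $Z$ be tied to $k$, let $(\tau,y)$ be a demand, and let $M=(\tau,y,\emptyset)$. If
  $(\tau,y)\notin Q_k$, then $[M,Z]$ contains a model. If $k\notin T$, then $[M,A\setminus Z]$
  contains a model.}

  For the first claim, choose a light $y'\in[y,q_k]$ with $(\tau,y')\notin Q_k$. It exists by (T4)
  if $k\in T\cup S$, and otherwise we take $y'=\emptyset$. The triple $(\tau,y',d_k)$ lies in
  $[M,Z]$ and not in $E_k$, so it is a model by (F2). For the second claim, $|q_k|\le3$ implies
  that $V\setminus q_k$ is large. So $(\tau,V\setminus q_k,\emptyset)$ is a model, and it lies in
  $[M,A\setminus Z]$.

\item \emph{The functions $h_a$ form a solution.}

  By step~3 we have $V\setminus\Gamma\subseteq Z_a$, so $h_a$ is monotone in its second argument.
  Both $(\emptyset,V,\emptyset)$ and $(\set a,V,\emptyset)$ are models. Hence the link $(a,a)$ is
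  not attacking, and so it is supporting.

  Let $(\tau,y)$ be a demand. Then $M=(\tau,y,\emptyset)$ is not in $X$, so some statement refutes
  it. We have $(\tau,y)\notin Q_k$ for all $k\notin T$. By steps~3 and~4, there is thus a model
  between $M$ and either pole of any statement outside $T$. By Lemma~\ref{lem:pole}, the refuting
  statement must be some $a\in T$. Recall that $y\cap\Gamma=\emptyset$. If $a\notin\tau$, then
  $h_a(\tau,y)=C_a(M)=\tvt$. If $a\in\tau$, then $[M,A\setminus Z_a]$ contains no model, so
  $(\tau,y)\in Q_a$ by steps~3 and~4. Moreover,
  \[
   h_a(\tau\setminus\set a,y)=C_a(M\setminus\set a)\le C_a(M)=\tvf .
  \]
  In both cases $a$ meets the demand.\qedhere
\end{enumerate}
\end{proof}

\end{document}
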